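# Detecting Stubborn Agents with Gaussian Opinions: An All-or-Nothing Threshold on the Number of Topics

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stubborn agents of an unknown French-DeGroot network can be identified from equilibrium opinions when their opinion profiles are linearly independent. This takes at least as many discussion topics as there are stubborn agents. We determine how far that number can be reduced when stubborn opinions are independent centered Gaussian variables whose unknown standard deviations lie in a fixed, known interval $[1,\kappa]$, $\kappa>1$.**

**For $n$ agents, with every regular agent influenced by at least two stubborn ones, the worst-case problem has a sharp threshold at $m^*=\ln n/\ln\frac{\kappa^2+1}{\kappa^2-1}$ topics. With $(1-\epsilon)m^*$ topics there are networks on which no detector is asymptotically better than a coin toss, even without noise. With $(1+\epsilon)m^*$ topics and small noise, a test that runs in polynomial time for fixed $\kappa,\epsilon$ mislabels a vanishing fraction of the agents of every such network. It succeeds even when almost all stubborn profiles lie in the convex hull of the others. For exact recovery with influence weights bounded away from one, we give bounds that match asymptotically as $\kappa$ grows.**

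***Index Terms*—Network analysis and control; Social networks; Detection; Sample complexity.**

## I. Introduction

Bots, extremists and opinion leaders are often modeled as stubborn agents, who influence a discussion and are not influenced by it. When the social graph is hidden, such agents must be recognized from the opinions that everyone holds at the end of several discussions. Each observation costs a whole discussion, so it matters how many are needed.

Raineri, Ravazzi, Como and Fagnani [1] cast this task as a low-rank approximation problem. They prove exact and robust recovery when the opinion profiles of the $k$ stubborn agents are linearly independent, which requires $m\ge k$ topics. They also observe that a stubborn profile which is a combination of other profiles could have come from a regular agent. Separable nonnegative matrix factorization has a similar restriction: the columns sought must be extreme points of the data [2], [3].

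This obstruction, however, lets the network depend on the realized opinions. If the network is fixed first and the stubborn opinions are random, fewer topics should suffice. Indeed, exponentially many random points can be in convex position [4], which already points to a logarithmic number of topics. Related guarantees exist for factor models with two pure variables per factor, where factors may outnumber samples [5], and for sparse Gaussian directed graphs with equal variances, where the optimal order of the sample size is known [6]. These results do not locate the point at which detection becomes possible, or say whether stubborn agents inside the convex hull can be detected.

In this paper we answer both questions for Gaussian opinions with unequal variances, without any sparsity assumption on the network. Our contribution has three parts.

First, we construct networks in which regular agents with geometrically decaying influence weights are statistically indistinguishable from stubborn agents, up to an explicit number $m^*$ of topics. Second, we show that this construction is optimal: just above $m^*$, it suffices to test whether a profile is close to a convex combination of a few *nearly orthogonal* profiles. The estimator of [1] and the extreme point test can both miss almost every stubborn agent with $4m^*$ topics. Third, we show that exact recovery takes about $\frac{\kappa^2}{2}\ln k$ topics, provided that the influence weights are bounded away from one and the variance ratio $\kappa^2$ is large compared with $\ln n/\ln k$.

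The closest sharp result we know is the all-or-nothing transition in sparse regression [7]. There the dictionary is known and the nonzero coefficients are equal. Here the coefficients are arbitrary, and the dictionary is hidden among profiles that may depend on the one being tested. Our lower bound borrows two ideas from information theory: the geometric coefficients of sparse regression codes [8] and soft covering [9], [10].

## II. Stubborn nodes detection from random discussions

Vectors and matrices are bold. For $\mathbf x,\mathbf y$ in $\mathbb R^m$ we use the normalized quantities $\langle\mathbf x,\mathbf y\rangle=\mathbf x^\top\mathbf y/m$ and $\|\mathbf x\|=\|\mathbf x\|_2/\sqrt m$. Total variation distance is denoted by $\mathrm{TV}$ and symmetric difference by $\triangle$.

### A. Opinion dynamics model

A set $\mathcal V$ of $n$ agents is split into stubborn agents $\mathcal S^*$ and regular agents $\mathcal R^*$. Stubborn opinions are constant. A regular agent $v$ follows
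$$x_v(t+1)=\sum_jP_{vj}x_j(t),$$
where $\mathbf P$ is row stochastic. We suppose that every regular agent has a path to a stubborn one in the graph of $\mathbf P$. The opinions then converge [1, Proposition 1].

Let $\mathbf x_i$ in $\mathbb R^m$ be the *profile* of agent $i$, that is, its limit opinions on $m$ topics. Then
$$\mathbf x_v=\sum_{s\in\mathcal S^*}\Gamma_{sv}\mathbf x_s,\qquad v\in\mathcal R^*,\tag{1}$$
where the influence matrix $\boldsymbol\Gamma$ is nonnegative and column stochastic. Every such matrix occurs: let each $v$ listen directly to each $s$ with weight $\Gamma_{sv}$.

### B. The detection problem

Fix $\kappa>1$.

*Assumption 1:* The stubborn profiles are independent, and $\mathbf x_s\sim N(0,\sigma_s^2\mathbf I)$ with $1\le\sigma_s\le\kappa$.

*Assumption 2:* Each regular agent is influenced by two or more stubborn agents. Equivalently, the *margin* $\delta=1-\max_{s,v}\Gamma_{sv}$ is positive. If $\mathcal R^*$ is empty, we put $\delta=1$.

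Assumption 1 replaces the rank condition of [1]. Assumption 2 is the qualitative content of [1, Assumption 2], and $\delta$ may tend to zero with $n$ at any rate.

An *instance* is a triple $(\mathcal S^*,\boldsymbol\Gamma,(\sigma_s))$ as above. It is fixed before the profiles are drawn. We observe $\mathbf y_i=\mathbf x_i+\boldsymbol\xi_i$ for every agent $i$. The noise has *level* $\nu$ if
$$\|\boldsymbol\xi_i\|\le\nu\delta\qquad\text{for all } i\in\mathcal V.\tag{2}$$
It may depend on the profiles in any way.

*Problem 1 (Detection):* Given $\kappa$ and $(\mathbf y_i)_{i\in\mathcal V}$, find a set $\widehat{\mathcal S}$ for which the expected fraction of mislabeled agents
$$\mathrm{err}=\frac1n\,\mathbb E\,|\widehat{\mathcal S}\triangle\mathcal S^*|$$
is small on every instance.

Labeling each agent by a fair coin gives $\mathrm{err}=1/2$.

## III. Theoretical analysis

Define
$$q_*=\frac{\kappa^2-1}{\kappa^2+1},\qquad m^*(n)=\frac{\ln n}{\ln(1/q_*)},\qquad K(q)=\sqrt{\frac{1+q}{1-q}}.$$
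The function $K$ is increasing on $(0,1)$ and $K(q_*)=\kappa$. Moreover,
$$\frac{\kappa^2-1}{2}\ln n<m^*(n)<\frac{\kappa^2}{2}\ln n.\tag{3}$$

The constant has the following informal explanation. Put $q=n^{-1/m}$. By chance alone, $l$ profiles chosen among $n$ can fit an unrelated profile with relative residual about $q^l$. A regular agent can therefore hide only if its $l$ main influencers leave a residual at least this large, for every $l$. The weights $(1-q)q^{l-1}$ meet all these constraints with equality, and they divide the standard deviation by $K(q)$. The result can pass for a stubborn profile only if $K(q)\le\kappa$.

The next lemma shows that no other weights do better.

*Lemma 1:* Let $q,c\in(0,1)$ and let $L$ be an integer with $q^L\le c$. Let $w_1\ge\dots\ge w_N\ge0$ satisfy $\sum_jw_j^2\le1$, and put $r_l=(1-\sum_{j\le l}w_j^2)^{1/2}$. If
$$\sum_jw_j<K(q)(1-r_N-2c),$$
then $r_l\le(1-c)q^l$ for some $1\le l\le\min\{L,N\}$.

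*Proof:* See Appendix A. ∎

Our first main result is the lower bound.

**Theorem 1 (Below the threshold):** Fix $\kappa>1$ and $\epsilon\in(0,1)$, and let $1\le m\le(1-\epsilon)m^*(n)$. There is a probability distribution on instances under which every detector, given noise-free observations, has average error
$$\mathrm{err}\ge\tfrac12-o(1)\qquad\text{as } n\to\infty.$$
In these instances each regular agent listens to $O(\ln n)$ agents, and two of its influence weights exceed a positive constant that depends only on $\kappa$ and $\epsilon$.

*Proof:* See Appendix B. ∎

The hard instances are thus sparse and satisfy [1, Assumption 2] with a fixed constant. The matching detector has parameters $d,\omega,\zeta>0$ and an integer $M$. They depend only on $\kappa$ and $\epsilon$ and are given in Appendix D.

*Algorithm 1:* Label agent $i$ regular if one of the following rules applies, and stubborn otherwise.

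**(R1)** Some $j\ne i$ satisfies $\|\mathbf y_i-\mathbf y_j\|\le3\kappa d$ and $\|\mathbf y_j\|>\|\mathbf y_i\|$.

**(R2)** There are a possibly empty set $\mathcal J\subseteq\mathcal V\setminus\{i\}$ and positive integer multiples $(\beta_j)_{j\in\mathcal J}$ of $1/M$, with $\beta_j\le1-d$ and $\sum_j\beta_j\le1$, such that
$$\Big\|\mathbf y_i-\sum_{j\in\mathcal J}\beta_j\mathbf y_j\Big\|\le\frac\omega2,$$
$\|\mathbf y_j\|^2\le\kappa^2+\zeta$ for all $j\in\mathcal J$, and $|\langle\mathbf y_j,\mathbf y_l\rangle|\le\zeta$ for all distinct $j,l\in\mathcal J$.

There are at most $n^M$ weight vectors for each agent, so the algorithm takes $O(mn^{M+1})$ operations. It uses neither $|\mathcal S^*|$ nor $\delta$.

**Theorem 2 (Above the threshold):** Fix $\kappa>1$ and $\epsilon\in(0,1)$. There are $\nu,c_0,C>0$, depending only on $\kappa$ and $\epsilon$, with the following property. If $m\ge(1+\epsilon)m^*(n)$, then on every instance and for every noise of level $\nu$, Algorithm 1 has
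$$\mathrm{err}\le Ce^{-c_0m}.$$

*Proof:* See Appendices C and D. ∎

Hence the minimax error drops from $1/2$ to $0$ at $m^*(n)$. The margin limits the admissible noise, but it does not enter the number of topics in Theorem 2.

We next consider exact recovery, which is the criterion of [1], and allow the number of stubborn agents to be much smaller than $n$.

**Theorem 3 (Exact recovery):** Fix $\kappa\ge3$, $\epsilon\in(0,1)$ and $\delta_0\in(0,1/2]$. Consider the instances with at most $k\le n$ stubborn agents and margin at least $\delta_0$.

(i) If $1\le m\le(1-\epsilon)m^*(k)$, then the worst-case probability that $\widehat{\mathcal S}=\mathcal S^*$ tends to zero as $k\to\infty$, for every detector and even without noise.

(ii) There is an absolute constant $C_0$ such that, if
$$m\ge\max\Big\{(1+\epsilon)\frac{\kappa^2}{2}\ln k,\ \frac{C_0\ln n}{\epsilon^2\delta_0^2}\Big\},\tag{4}$$
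then a polynomial-time detector returns $\mathcal S^*$ with probability at least $1-C/n$, for every noise of level $\nu$. Here $C$, $\nu>0$ and the degree of the polynomial depend only on $\kappa,\epsilon,\delta_0$.

*Proof:* See Appendices B and E. ∎

The second term in (4) does not involve $\kappa$. If $k$ is at least a fixed power of $n$, the first term dominates for large $\kappa$. By (3), the two bounds then differ by a factor of at most $\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\kappa^2}{\kappa^2-1}$.

*Example 1 (Stubborn agents inside the convex hull):* Take $N=\lfloor n/\ln n\rfloor$ stubborn agents with $\sigma_s=\kappa$ and $\lfloor n/2\rfloor$ with $\sigma_s=1$. Let the other agents be regular and influenced only by the first group. Suppose that there is no noise, that $m\to\infty$, and that $m\le2(1-\epsilon)\kappa^2\ln n$ for a fixed $\epsilon>0$.

Let $\mathcal H$ be the convex hull of the first group of profiles, and put $r=\kappa\sqrt{(2-\epsilon)\ln n}$. We use the facet argument of [11]; see [12] for the known threshold for Gaussian polytopes. If $\mathcal H$ does not contain the centered Euclidean ball of radius $r$, then some $m$ of the $N$ points span the boundary of a halfspace $\{\mathbf z:\mathbf e^\top\mathbf z\le a\}$, with $\|\mathbf e\|_2=1$ and $a<r$, that contains the other points. With $\Phi$ the standard normal distribution function, this has probability at most
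$$2\binom Nm\Phi(r/\kappa)^{N-m}\le\exp\big(O(\ln^2n)-n^{\epsilon/2+o(1)}\big)\to0.$$

Since $r^2\ge(1+\epsilon/2)m$, with high probability all but $o(n)$ profiles of the second group are interior points of $\mathcal H$. An extreme point test misses them.

The estimator in [1, Problem 1] returns a smallest set of profiles that reproduces the others, within a given tolerance, with coefficients in $[0,1]$. The first group together with the $o(n)$ exceptions is such a set. For every tolerance, that estimator therefore returns $o(n)$ agents and misses almost all the stubborn ones.

By (3), both failures occur for all $m\to\infty$ with $m\le4m^*(n)$. Algorithm 1 succeeds on the same instance as soon as $m$ exceeds $m^*(n)$ by a fixed factor.

*Remark 1 (Observations before equilibrium):* If opinions are read at time $t$, then $\|\boldsymbol\xi_i\|$ is at most the largest row sum of $(\mathbf P_{\mathcal R^*\mathcal R^*})^t$ times $\max_v\|\mathbf x_v(0)-\mathbf x_v\|$. The exceptional events in our proofs involve only the equilibrium profiles. Theorems 2 and 3(ii) therefore bound the errors made on the event that this product is at most $\nu\delta$.

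## IV. Numerical values

The table compares the threshold with the range in which Example 1 defeats the extreme point test and the estimator of [1]. The entries are evaluations of the asymptotic formulas. We report no simulations.

| Variance ratio $\kappa^2$ | Threshold $m^*/\ln n$ | Example 1 applies for $m/\ln n$ below | Quotient |
|---|---|---|---|
| 1.1 | 0.328 | 2.2 | 6.70 |
| 2 | 0.910 | 4 | 4.39 |
| 4 | 1.958 | 8 | 4.09 |
| 9 | 4.481 | 18 | 4.02 |

On the same instance, the rank condition of [1] requires more than $n/2$ topics.

## V. Concluding remarks

For independent Gaussian stubborn opinions with a fixed variance range, we have found the number of topics at which worst-case detection passes from impossible to almost exact. Geometric influence weights are the hardest to detect, and lying in the convex hull of the other profiles does not hide a stubborn agent.

The results concern the stubborn set only, and we do not estimate the influence matrix. The exponent $M$ is large and the noise level $\nu$ is small, so Algorithm 1 establishes the limit without being a practical method. Open questions include a fast algorithm at the threshold, the sharp constant for exact recovery at each fixed $\kappa$, and non-Gaussian opinions.

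## Appendix

### A. Proof of Lemma 1

Suppose that $r_l>(1-c)q^l$ for all $1\le l\le\min\{L,N\}$. After appending zeros, we may assume that $N>L$ and that this inequality holds for all $l\le L$. For $0\le l\le L$ put $\rho_l=\max\{(1-c)q^l,r_N\}$. Then $\rho_l\le r_l$, and $q\rho_{l-1}\le\rho_l\le\rho_{l-1}$ for $l\ge1$.

Define $b_1=1-\rho_1^2$, $b_l=\rho_{l-1}^2-\rho_l^2$ for $2\le l\le L$, $b_{L+1}=\rho_L^2-r_N^2$, and $b_l=0$ for $L+1<l\le N$. This nonnegative sequence has the same sum as $(w_l^2)$, and its partial sums are at least as large. Sorting it in decreasing order can only increase its partial sums, so it majorizes $(w_l^2)$. Karamata's inequality for the concave square root gives
$$\sum_lw_l\ge\sum_l\sqrt{b_l}\ge\sum_{l=1}^L\sqrt{\rho_{l-1}^2-\rho_l^2}.$$
The inequality $\rho_l\ge q\rho_{l-1}$ is equivalent to $\rho_{l-1}+\rho_l\ge K(q)^2(\rho_{l-1}-\rho_l)$. Hence
$$\sum_lw_l\ge K(q)(\rho_0-\rho_L)\ge K(q)\big((1-c)-(r_N+c)\big),$$
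contrary to the hypothesis. ∎

### B. Proofs of Theorem 1 and Theorem 3(i)

*Construction.* Put
$$p=q_*^{1+\epsilon/2},\qquad D=\Big\lceil\frac{3\ln n}{\ln(1/p)}\Big\rceil,\qquad N=\Big\lfloor\frac n{\ln^2n}\Big\rfloor,$$
$$\lambda=\frac{1-1/n}{1-p^D},\qquad \sigma=\frac{\lambda\kappa}{K(p)}.$$
Then $p^D\le n^{-3}$, $\lambda\le1$, $\lambda\to1$, and
$$m\ln(1/p)\le(1-\epsilon/2)\ln n.\tag{5}$$
Since $1<K(p)<\kappa$, we have $\sigma\in[1,\kappa]$ for large $n$.

Fix disjoint blocks $\mathcal B_1,\dots,\mathcal B_D$ of $N$ agents each, and a further block $\mathcal B_0$ of $m+1$ agents. These $o(n)$ agents are stubborn with standard deviation $\kappa$.

Each of the remaining $n'=n-o(n)$ agents is, independently, stubborn with standard deviation $\sigma$ with probability $1/2$. Otherwise it is regular, with weights chosen independently as follows.

- For each $1\le j\le D$, it gives weight $\lambda(1-p)p^{j-1}$ to one uniformly chosen agent $I_j$ of $\mathcal B_j$.
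- It divides the remaining weight $1/n$ among $\mathcal B_0$ according to a uniform point of the probability simplex.

These instances have the properties stated in Theorem 1.

Condition on the profiles of all the blocks, and write $\mathbf u_s=\mathbf x_s/\kappa$ for their members. The profile of a regular agent is $\sigma\mathbf w+\mathbf h$, where
$$\mathbf w=\sqrt{1-p^2}\sum_{j=1}^Dp^{j-1}\mathbf u_{I_j}$$
and $\mathbf h$ is an independent uniform point of the simplex $\mathcal T=n^{-1}\mathrm{conv}\{\mathbf x_s:s\in\mathcal B_0\}$. Let $\tau$ be the total variation distance between this conditional law and $N(0,\sigma^2\mathbf I)$.

We show that $\mathbb E\tau\to0$. With $\mathbf g$ an independent standard Gaussian vector, we compare in turn the conditional laws of
$$\sigma\mathbf w+\mathbf h,\qquad\sigma(\mathbf w+p^D\mathbf g)+\mathbf h,\qquad\sigma\mathbf g+\mathbf h,\qquad\sigma\mathbf g.$$

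*First comparison.* Given the other vertices of $n\mathcal T$, the signed distance of one vertex from their affine span is Gaussian with variance $\kappa^2$. Each height of $n\mathcal T$ is thus below $1/n$ with probability at most $1/n$. The reciprocal of the inradius of a simplex is the sum of the reciprocals of its heights. So, with probability at least $1-(m+1)/n$, the inradius $r$ of $\mathcal T$ is at least $1/(n^2(m+1))$.

Take the incenter as origin. If $t=\|\mathbf a\|_2/r\le1$, convexity gives $(1-t)\mathcal T\subseteq\mathcal T\cap(\mathcal T+\mathbf a)$. Hence, for every $\mathbf a$, the laws of $\mathbf h$ and $\mathbf h+\mathbf a$ are at distance at most $m\|\mathbf a\|_2/r$. Averaging over $\mathbf a=\sigma p^D\mathbf g$ bounds the expected distance between the first two laws by
$$\frac{m+1}n+\frac{\kappa m^{3/2}(m+1)}n\to0.$$

*Second comparison.* Let $\mu=N(0,\mathbf I)$, and let $\mathsf Q_j$ be the Markov kernel $\mathbf z\mapsto\sqrt{1-p^2}\,\mathbf u_{I_j}+p\mathbf z$. The law of $\mathbf w+p^D\mathbf g$ is $\mathsf Q_1\cdots\mathsf Q_D\mu$. Kernels contract total variation, so
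$$\mathrm{TV}(\mathsf Q_1\cdots\mathsf Q_D\mu,\mu)\le\sum_{j=1}^D\mathrm{TV}(\mathsf Q_j\mu,\mu).\tag{6}$$

We bound each term by the soft covering argument [9], [10]. Let $W(\mathbf u,\cdot)$ be the density of $N(\sqrt{1-p^2}\,\mathbf u,p^2\mathbf I)$ with respect to $\mu$. Then $\mathsf Q_j\mu$ has density $N^{-1}\sum_{s\in\mathcal B_j}W(\mathbf u_s,\cdot)$, whose expectation is $1$ at every point.

Split $W$ according to whether $W\le T:=n^{1-\epsilon/4}$. Under $\mu\otimes\mu$, the part below $T$ has second moment at most $T$. Its average over the block therefore has expected $L^1(\mu)$ deviation from its mean at most $\sqrt{T/N}$. The other part has expected deviation at most twice its integral. Thus
$$\mathbb E\,\mathrm{TV}(\mathsf Q_j\mu,\mu)\le\tfrac12\sqrt{T/N}+\mathbb P\big(W(\mathbf u,\mathbf z)>T\big),$$
where $\mathbf z=\sqrt{1-p^2}\,\mathbf u+p\mathbf g$ and $\mathbf u,\mathbf g$ are independent with law $\mu$.

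Here $\ln W=m\ln(1/p)+(\|\mathbf z\|_2^2-\|\mathbf g\|_2^2)/2$. By (5), $W>T$ implies $\|\mathbf z\|_2^2-\|\mathbf g\|_2^2>(\epsilon/2)\ln n$. Both squared norms have law $\chi^2_m$. The Markov and Cauchy-Schwarz inequalities give, for $0<\theta<1/4$,
$$\mathbb P(W>T)\le n^{-\theta\epsilon/2}(1-16\theta^2)^{-m/4}.$$
Since $m=O(\ln n)$, a small fixed $\theta$ makes this at most a negative power of $n$. The same is true of $\sqrt{T/N}$. As $D=O(\ln n)$, the expectation of (6) tends to zero.

*Third comparison.* Shifting $N(0,\sigma^2\mathbf I)$ by $\mathbf h$ changes it by at most $\|\mathbf h\|_2$ in total variation, and $\mathbb E\|\mathbf h\|_2\le\kappa\sqrt m/n\to0$.

*Conclusion.* We have shown that $\mathbb E\tau\to0$. Given the block profiles, the pairs (label, profile) of the $n'$ remaining agents are independent and identically distributed, with uniform labels. Any detector therefore mislabels each of these agents with conditional probability at least $(1-\tau)/2$. This proves Theorem 1.

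By the same independence, all $n'$ labels are correct with probability at most $\mathbb E[((1+\tau)/2)^{n'}]$, which tends to zero. For Theorem 3(i), carry out the construction on $k$ agents. Add $n-k$ regular agents, each giving weight $1/2$ to two fixed members of $\mathcal B_0$. Their profiles are functions of the block profiles, so the bound is unchanged. For large $k$ the margin is at least $\min\{p,1/2\}$, which equals $1/2$ because $p\ge(4/5)^{3/2}$ when $\kappa\ge3$. ∎

### C. Two Gaussian estimates

We use the standard bound [13, Chapter 2]
$$\mathbb P(|\chi_m^2/m-1|\ge t)\le2e^{-mt^2/8},\qquad0<t<1.\tag{7}$$
Let $\mathbf z,\mathbf h$ be fixed linear combinations of the stubborn profiles. If their entries have variance at most $2\kappa^2$, then (7) and polarization give, for every $t>0$,
$$\mathbb P\big(|\langle\mathbf z,\mathbf h\rangle-\mathbb E\langle\mathbf z,\mathbf h\rangle|>t\big)\le4e^{-c_1m},\qquad c_1=c_1(t,\kappa)>0.\tag{8}$$

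*Lemma 2:* Let $\mathbf z,\mathbf h$ be fixed linear combinations of the stubborn profiles, with $\mathbf z$ not identically zero and $\mathbb E\langle\mathbf z,\mathbf h\rangle\le0$. For $0<t<1$,
$$\mathbb P(\|\mathbf z-\mathbf h\|\le t\|\mathbf z\|)\le t^{m-1}.$$

*Proof:* We may assume that $m\ge2$ and that $\mathbf h$ is not identically zero. Write $\mathbf z=\mathbf g-\lambda\mathbf h$, where $\lambda\ge0$ and $\mathbf g$ is an isotropic Gaussian vector, possibly zero, independent of $\mathbf h$. On the event in question, $\mathbf z$ makes an angle at most $\theta=\arcsin t$ with $\mathbf h$. Then $\mathbf g=\mathbf z+\lambda\mathbf h$ is nonzero and does so too. This has probability at most
$$\int_0^\theta\sin^{m-2}\phi\,d\phi\Big/\int_0^\pi\sin^{m-2}\phi\,d\phi.$$
In the numerator substitute $\sin\phi=t\sin\psi$, for which $d\phi\le t\,d\psi$. The ratio is at most $t^{m-1}$. ∎

### D. Proof of Theorem 2

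*Parameters.* Let $q=q_*^{1/(1+\epsilon)}$ and $K=K(q)$, so that $nq^m\le1$ and $K>\kappa$. Put
$$c=\frac{1-\kappa/K}4,\qquad d=\frac q{64\kappa^3},$$
and fix $L$ with $q^L\le c$. Since $K(1-2c)>\kappa$, we can choose $\omega>0$ with
$$8\omega\le cq^Ld,\qquad\frac{\kappa+\omega}{1-\omega/d}<K(1-2c).\tag{9}$$
Finally, set
$$M=\lceil(8\kappa/\omega)^2\rceil,\qquad\eta=\frac\omega{16\kappa},\qquad\zeta=\frac{\eta^2}2,\qquad\nu=\frac\zeta{10\kappa}.$$
Below, $C$ and $c_2$ denote positive constants that depend only on $\kappa$ and $\epsilon$.

Call a set of agents *typical* if $|\langle\mathbf x_i,\mathbf x_j\rangle-\mathbb E\langle\mathbf x_i,\mathbf x_j\rangle|\le\zeta/2$ for all its members $i,j$, including $i=j$. On a typical set, $\|\mathbf x_i\|\le2\kappa$ and
$$|\langle\mathbf y_i,\mathbf y_j\rangle-\mathbb E\langle\mathbf x_i,\mathbf x_j\rangle|\le\zeta/2+4\kappa\nu+\nu^2\le\zeta.\tag{10}$$
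By (8), a fixed set of $f$ agents fails to be typical with probability at most $Cf^2e^{-c_2m}$.

*Step 1: near copies.* For stubborn $s$ and regular $v$, put $\gamma=1-\Gamma_{sv}\ge\delta$ and write $\mathbf x_v=\mathbf x_s+\gamma\mathbf e$. Then $\mathbf e+\mathbf x_s$ is a convex combination of the other stubborn profiles. Hence $1\le\mathbb E\|\mathbf e\|^2\le2\kappa^2$ and $\mathbb E\langle\mathbf e,\mathbf x_s\rangle\le-1$.

Call the pair $(s,v)$ *good* if $\|\mathbf x_s\|$ and $\|\mathbf e\|$ lie in $[1/2,2\kappa]$ and $\langle\mathbf e,\mathbf x_s\rangle\le-1/2$. By (8), this fails with probability at most $Ce^{-c_2m}$. For a good pair with $\gamma\le1/(8\kappa^2)$,
$$\|\mathbf x_s\|^2-\|\mathbf x_v\|^2\ge\gamma-4\kappa^2\gamma^2\ge\gamma/2.$$
So $\|\mathbf x_s\|-\|\mathbf x_v\|\ge\gamma/(8\kappa)>2\nu\delta$. We conclude that
$$(s,v)\text{ good and }\gamma\le\frac1{8\kappa^2}\quad\Longrightarrow\quad\|\mathbf y_s\|>\|\mathbf y_v\|.\tag{11}$$

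*Step 2: regular agents.* Let $v$ be regular. Suppose first that $\Gamma_{sv}>1-d$ for some $s$. If $(s,v)$ is good, then $\|\mathbf y_v-\mathbf y_s\|\le2\kappa d+2\nu\le3\kappa d$, and (R1) applies by (11).

Otherwise, round each $\Gamma_{sv}$ down to a multiple $\beta_s$ of $1/M$. The support $\mathcal J$ of the rounded weights has at most $M$ elements. The entries of $\mathbf x_v-\sum_s\beta_s\mathbf x_s$ have variance at most $\kappa^2/M\le\omega^2/64$. Outside an event of probability $Ce^{-c_2m}$, this vector has norm at most $\omega/4$ and $\mathcal J$ is typical. Then (R2) applies, by (10) and $2\nu\le\omega/4$.

In both cases,
$$\mathbb P(v\in\widehat{\mathcal S})\le Ce^{-c_2m}.\tag{12}$$

*Step 3: stubborn agents and (R1).* Fix a stubborn agent $s$. Call the members of $\mathcal F_s=\{v\in\mathcal R^*:\Gamma_{sv}>\eta\}$ its *followers*. Let $E_s$ be the event that $\{s\}\cup\mathcal F_s$ is typical and that $(s,v)$ is good for every follower $v$. Its complement has probability at most $C(1+|\mathcal F_s|)^2e^{-c_2m}$. On $E_s$ we have $1/2\le\|\mathbf x_s\|\le2\kappa$.

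For $j\ne s$ put $\mathbf x_j'=\mathbf x_j-\Gamma_{sj}\mathbf x_s$, with $\Gamma_{sj}=0$ if $j$ is stubborn. This is a nonnegative combination of stubborn profiles other than $\mathbf x_s$.

Suppose that $E_s$ holds and that (R1) applies to $s$ through $j$. Then $\|\mathbf x_s-\mathbf x_j\|\le4\kappa d$. If $j$ were a follower, we would have $\gamma\le8\kappa d\le1/(8\kappa^2)$, and (11) would contradict (R1). So $j$ is not a follower, and
$$\|\mathbf x_s-\mathbf x_j'\|\le(8\kappa d+\eta)\|\mathbf x_s\|\le\tfrac q2\|\mathbf x_s\|.$$
By Lemma 2, the probability that this holds for some $j$ is at most $n(q/2)^{m-1}\le C2^{-m}$.

*Step 4: stubborn agents and (R2).* Suppose that $E_s$ holds and that (R2) applies to $s$ through $\mathcal J$ and $(\beta_j)$. Two followers $u,v$ satisfy $\mathbb E\langle\mathbf x_u,\mathbf x_v\rangle>\eta^2=2\zeta$, so $\langle\mathbf y_u,\mathbf y_v\rangle>\zeta$ by (10). Hence $\mathcal J$ contains at most one follower.

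If it contains a follower $u$, put $b=\beta_u$ and $\mathbf z=\mathbf x_s-b\mathbf x_u$. Otherwise put $b=0$ and $\mathbf z=\mathbf x_s$. In either case $1-b\ge d$. For each fixed $u$ and $b$, the entries of $\mathbf z$ have variance at least $(1-b)^2$. Typicality gives $\|\mathbf z\|^2\ge(1-b)^2-2\zeta$, and so
$$\|\mathbf z\|\ge1-b-\eta\ge d/2.\tag{13}$$

Let $\mathcal J'=\mathcal J\setminus\mathcal F_s$, $a_j=\beta_j\|\mathbf y_j\|$, and $A=(\sum_{j\in\mathcal J'}a_j^2)^{1/2}$. Since $\nu\le\eta$ and $\sqrt\zeta\le\eta$, the conditions in (R2) give
$$\Big\|\mathbf z-\sum_{j\in\mathcal J'}\beta_j\mathbf y_j\Big\|\le\frac\omega2+2\eta,\tag{14}$$
$$\bigg|\,\Big\|\sum_{j\in\mathcal I}\beta_j\mathbf y_j\Big\|-\Big(\sum_{j\in\mathcal I}a_j^2\Big)^{1/2}\bigg|\le\eta\qquad\text{for all }\mathcal I\subseteq\mathcal J'.\tag{15}$$
From (13)–(15) we obtain $1-b-\omega\le A\le\|\mathbf z\|+\omega$. Also $\sum_{j\in\mathcal J'}a_j\le(1-b)(\kappa+\omega)$. By (9),
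$$\sum_{j\in\mathcal J'}\frac{a_j}A\le\frac{\kappa+\omega}{1-\omega/d}<K(1-2c).$$

Apply Lemma 1 to the numbers $a_j/A$ in decreasing order, for which $r_N=0$. It gives a set $\mathcal I\subseteq\mathcal J'$ of size $l$, with $1\le l\le L$, such that
$$\Big(\sum_{j\in\mathcal J'\setminus\mathcal I}a_j^2\Big)^{1/2}\le(1-c)q^lA.$$
Put $\mathbf h=\sum_{j\in\mathcal I}\beta_j\mathbf x_j'$. No member of $\mathcal I$ is a follower, so $\mathbf h$ is within $\nu+2\kappa\eta$ of $\sum_{j\in\mathcal I}\beta_j\mathbf y_j$. Using (14) and (15), and then (9) and (13), we get
$$\|\mathbf z-\mathbf h\|\le(1-c)q^lA+\omega\le(1-c)q^l\|\mathbf z\|+2\omega\le(1-c/2)q^l\|\mathbf z\|.\tag{16}$$

We now bound, without conditioning on $E_s$, the probability that the outer inequality in (16) holds for some choice of $u$, $b$, $\mathcal I$ and $(\beta_j)_{j\in\mathcal I}$. For each fixed choice, $\mathbf h$ is independent of $\mathbf x_s$ and has nonnegative covariance with $\mathbf x_u$. Thus $\mathbb E\langle\mathbf z,\mathbf h\rangle\le0$, and Lemma 2 applies. Since $nq^m\le1$, the union bound gives
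$$(1+M|\mathcal F_s|)\sum_{l=1}^L(nM)^l\big((1-c/2)q^l\big)^{m-1}\le C(1+|\mathcal F_s|)(1-c/2)^m.$$

*Step 5: summation.* Steps 3 and 4, with the inequality $\min\{1,x\}\le\sqrt x$, give
$$\mathbb P(s\notin\widehat{\mathcal S})\le\min\{1,C(1+|\mathcal F_s|)^2e^{-c_2m}\}\le\sqrt C\,(1+|\mathcal F_s|)e^{-c_2m/2}.$$
Each regular agent follows at most $1/\eta$ stubborn agents, so $\sum_s|\mathcal F_s|\le n/\eta$. Summing over $s$, and summing (12) over the regular agents, proves the theorem. ∎

### E. Proof of Theorem 3(ii)

Put $K=\kappa\sqrt{1+\epsilon}$, $q=(K^2-1)/(K^2+1)$ and $c=\epsilon\delta_0/32$. Then $K(q)=K$ and $1-\kappa/K\ge\epsilon/4=8c/\delta_0$. Since $\ln(1/q)\ge2/K^2$, condition (4) gives $kq^m\le1$. Fix $L$ with $q^L\le c$, and let $\nu=cq^L/100$ and $M=\lceil\kappa L/\nu\rceil$.

*The detector.* Discard every agent with $\|\mathbf y_i\|<1-c/2$. Visit the others in order of decreasing $\|\mathbf y_i\|$. Accept $i$ as stubborn unless
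$$\Big\|\mathbf y_i-\sum_{j\in\mathcal J}\beta_j\mathbf y_j\Big\|\le(1-c/2)q^{|\mathcal J|}\|\mathbf y_i\|\tag{17}$$
for some set $\mathcal J$ of previously accepted agents with $1\le|\mathcal J|\le L$, and some weights $\beta_j\in\{0,1/M,\dots,1\}$ of sum at most one. This takes $O(mn^{L+1})$ operations.

*Influencers of larger variance.* For regular $v$, let $\sigma_v^2=\sum_s\Gamma_{sv}^2\sigma_s^2$. Suppose that $\sigma_v\ge1-c$. Let $\mathcal A=\{s\in\mathcal S^*:\sigma_s\ge(1+c)\sigma_v\}$ and $\alpha=(\sum_{s\notin\mathcal A}\Gamma_{sv}^2)^{1/2}$. Then $\alpha\le\sum_{s\notin\mathcal A}\Gamma_{sv}$. Also $\alpha^2\le1-\delta_0$, so $1-\alpha\ge\delta_0/2$.

Consider the numbers $w_s=\Gamma_{sv}\sigma_s/\sigma_v$ for $s\in\mathcal A$. In the notation of Lemma 1 they have $r_N\le(1+c)\alpha\le\alpha+c$. Since $(1-c)(1-6c/\delta_0)\ge1-7c/\delta_0>\kappa/K$,
$$\sum_{s\in\mathcal A}w_s\le\frac{\kappa(1-\alpha)}{1-c}<K(1-\alpha)\Big(1-\frac{6c}{\delta_0}\Big)\le K(1-r_N-2c).$$
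Lemma 1 gives a deterministic set $\mathcal J_v\subseteq\mathcal A$, with $1\le|\mathcal J_v|\le L$, such that the entries of
$$\mathbf r_v=\mathbf x_v-\sum_{s\in\mathcal J_v}\Gamma_{sv}\mathbf x_s$$
have standard deviation at most $(1-c)q^{|\mathcal J_v|}\sigma_v$.

*Regular agents.* By (7), outside an event of probability $4ne^{-c^2m/3200}$, every $\|\mathbf x_i\|$ and every $\|\mathbf r_v\|$ is within a factor $1\pm c/20$ of the standard deviation of its entries. Assume that this holds.

Agents with $\sigma_i<1-c$ are then discarded. All others satisfy $|\,\|\mathbf y_i\|/\sigma_i-1|\le c/10$. In particular, no stubborn agent is discarded, and each remaining regular agent $v$ is visited after all of $\mathcal J_v$.

Round the weights $\Gamma_{sv}$, $s\in\mathcal J_v$, down to multiples of $1/M$. Rounding and noise each add at most $2\nu$ to the residual. With $l=|\mathcal J_v|$, the left side of (17) is therefore at most
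$$(1+c/20)(1-c)q^l\sigma_v+4\nu\le(1-0.9c)q^l\sigma_v\le(1-c/2)q^l\|\mathbf y_v\|.$$
So $v$ is rejected, provided that the members of $\mathcal J_v$ were accepted.

*Stubborn agents.* On the same event, if (17) holds for a stubborn agent $s$ and a set $\mathcal J$ of $l$ other stubborn agents, then
$$\Big\|\mathbf x_s-\sum_{j\in\mathcal J}\beta_j\mathbf x_j\Big\|\le(1-c/2)q^l\|\mathbf x_s\|+3\nu\le(1-c/4)q^l\|\mathbf x_s\|.$$
By Lemma 2, the probability that the outer inequality holds for some $s$, $\mathcal J$ and weights is at most
$$k\sum_{l=1}^L\big(k(M+1)\big)^l\big((1-c/4)q^l\big)^{m-1}\le Cke^{-cm/4}.$$

Outside the two exceptional events, induction along the visiting order shows that exactly the stubborn agents are accepted. With $C_0=6400\cdot32^2$, condition (4) gives $m\ge6400c^{-2}\ln n$, so the two events have total probability at most $C/n$. ∎
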